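# On the Storage Capacity of a Single Perceptron with Programmable Synaptic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random examples can be loaded into a single perceptron $\mathcal N$ with $n$ programmable weights and delays, and how many can be loaded efficiently. For unbiased labels both answers are $(1+o(1))\,n\log_2 n$. Below this threshold a randomized polynomial-time algorithm finds a consistent neuron with high probability, although the consistency problem is NP-hard. Above it, with high probability no consistent neuron exists. The threshold is the same for every nondegenerate distribution of independent, identically distributed, bounded firing rates, so it also applies to spiking neurons with binary inputs. In addition, we sharpen the known VC-dimension $\Theta(n\log n)$ of $\mathcal N$ with analog inputs to $\frac32 n\log_2 n+O(n\log\log n)$.

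## 1 Perceptrons with Delays and Random Training Sets

We study the neuron $\mathcal N$ of Šíma [15]. It has *firing rates* $x_1,\dots,x_n\in[-1,1]$ as inputs, real *weights* $w_0,\dots,w_n$, and real *delays* $d_1,\dots,d_n\ge0$. Its *neuron function* takes the value $f(x)=1$ if

$$w_0+\sum_{i:\ d_i\le t<d_i+1}w_ix_i\ \ge\ 0\quad\text{for some } t\ge0, \tag{1}$$

and $f(x)=0$ otherwise. Zero delays give the classical perceptron, and binary inputs give the spiking neuron of Maass and Schmitt [9]. If $w_0\ge0$ then $f\equiv1$, so apart from this function we may assume $w_0=-1$.

A *block* is a set of inputs together with a threshold gate $\sum w_ix_i\ge\theta$ on them, where $\theta>0$. The neuron can compute the disjunction of any disjoint blocks: scale each threshold to 1, give each block its own integer delay, and give unused inputs weight zero.

Delays raise the VC-dimension from linear to $\Theta(n\log n)$ [9, 15]. They also make it NP-hard to decide whether a training set can be loaded [15], even for binary inputs [16]. Both facts rest on specially designed examples. This leaves the question of whether the additional capacity is available for typical data, and whether an efficient algorithm can use it.

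Fix a distribution $\mu$ on $[-1,1]$ with mean $\bar x$ and variance $\sigma^2>0$, and constants $0<q<1$ and $\alpha>0$. We write $\log$ for the binary logarithm and $H$ for the binary entropy function.

**Random Consistency Problem for Neuron $\mathcal N$** (RCPN)
*Instance:* $m=\lfloor\alpha n\log n\rfloor$ labeled examples. All firing rates and labels are independent, each rate has distribution $\mu$, and each label is 1 with probability $q$.
*Question:* Are there weights and delays for which $\mathcal N$ classifies every example correctly?

In Section 2 we give a polynomial-time algorithm that finds such parameters when $\alpha H(q)<1$. In Section 3 we prove that they do not exist when $\alpha H(q)>1$. Section 4 determines the leading term of the VC-dimension.

Throughout, $\ell=\lceil\ln n\rceil$, and *with high probability* means with probability tending to 1 as $n\to\infty$. Implicit constants may depend on $\mu,q,\alpha$. Other notation is local to each section.

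## 2 Training Sets Below the Threshold Are Easy to Load

For zero delays, inputs in general position and unbiased labels, Cover [2] proved that the threshold is $2n$. For the tempotron, which learns weights for inputs coded by spike times, statistical mechanics predicts a capacity linear in $n$ with a factor that grows slowly with the stimulus duration [13]. Memorization by delay learning has been studied experimentally [6], and the related gain from assigning synapses to dendritic branches has been estimated by counting [12]. We know of no earlier superlinear lower bound for $\mathcal N$ on random examples, even with unlimited training time.

View the examples as rows and the inputs as columns of a matrix. We first design an *ideal block*, whose entries are slightly biased so that it fires on positive rows and avoids negative ones. We then imitate $n^{1-o(1)}$ ideal blocks at once, by letting each actual column choose the block it joins. This choice can pay for almost $\ln n$ units of relative entropy, and the weights are chosen so that no position in a block demands more.

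The bias is a discretized Doob–Föllmer drift (see [8]). The random assignment adapts the likelihood encoder [17], and successive selection of columns also appears in sparse regression codes [18]. The algorithm is given $\bar x$ and $\sigma$, and operations on real inputs are counted at unit cost.

**Theorem 1.** *If $\alpha H(q)<1$, then a randomized polynomial-time algorithm finds, with high probability, weights and integer delays consistent with the RCPN instance.*

*Proof.* Fix constants $\alpha H(q)<\kappa<\kappa'<1$. By negating inputs and weights we may assume $\bar x\ge0$. Condition on the labels. With high probability, $N=(1-q+o(1))m$ of them are negative.

The algorithm works in rounds. Each round reads fresh columns and builds blocks that fire on no negative row. A positive row is *covered* once some block fires on it, and is ignored afterwards. Consider a round that starts with $U\ge n/\ell^3$ uncovered positive rows. All estimates below are uniform in $U$.

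*The weights.* Put

$$\lambda=\frac{N+U}{U},\qquad p=\frac{\ell^{16}}{N+U},\qquad D=\ell^2 .$$

Then $1+\Omega(1)\le\lambda=O(\ell^4)$. Let $W_t$ be standard Brownian motion and define $a=O(\sqrt\ell)$ by $\Pr(W_1\ge a)=p$. Gaussian tail estimates give

$$\Pr(W_1\ge a+z)=(1+o(1))p\qquad\text{for }|z|\le5/\ell. \tag{2}$$

Hence the logistic sigmoid $g(s)=1/(1+e^{-D(s-a)})$ satisfies $\mathbb Eg(W_1)=(1+o(1))p$. For $0\le t\le 1$ define

$$h^+(t,s)=1+(\lambda-1)\,\mathbb Eg(s+W_{1-t}),\qquad h^-(t,s)=1-\mathbb Eg(s+W_{1-t}),$$

and let $b^\pm=\partial_s\ln h^\pm$. The superscript is the label of the row, and we omit it when both cases are meant. We have $|b|\le D$ and $h(0,0)=1+o(1)$. Write

$$\langle u\rangle_t=\frac{\mathbb E[h(t,W_t)u(W_t)]}{h(0,0)},\qquad J(t)=\frac U2\big\langle b^+(t,\cdot)^2\big\rangle^+_t+\frac N2\big\langle b^-(t,\cdot)^2\big\rangle^-_t .$$

The function $J$ is nondecreasing, because $hb^2=(\partial_sh)^2/h$ is a convex function of the martingale $(h,\partial_sh)(t,W_t)$.

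Let $\varphi(z)=z\ln z-z+1\ge0$. By Itô's formula, the derivative of $\mathbb E\varphi(h(t,W_t))$ is $\frac12\mathbb E[hb^2(t,W_t)]$. Convexity gives $\varphi(h^+(1,\cdot))\le\varphi(\lambda)g$ and $\varphi(h^-(1,\cdot))\le g$. Therefore

$$\int_0^1J(t)\,dt\le(1+o(1))\,p\,(U\varphi(\lambda)+N)=(1+o(1))\,\ell^{16}\ln\lambda. \tag{3}$$

Starting from $t_0=0$, put $t_i=t_{i-1}+\tau_i$, where

$$\tau_i=\min\{\ell^{-14},\ \kappa\ell/J(t_{i-1}),\ 1-t_{i-1}\},$$

until $t_k=1$. A step in which the second term is the minimum contributes at least $\kappa\ell$ to the integral (3). There are at most $\ell^{14}+1$ other steps, so

$$k\le(1+o(1))\,\ell^{15}\ln\lambda/\kappa=o(\ell^{16}). \tag{4}$$

Let $\zeta_i(x)=\sqrt{\tau_i}\,(x-\bar x)/\sigma$. Every block of this round has $k$ inputs and the gate

$$\sum_{i=1}^k\zeta_i(x_i)\ge\theta,\qquad\theta=a+1/\ell .$$

Since $\bar x\ge0$, its threshold in terms of the $x_i$ is positive.

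*The ideal block.* Its $N+U$ rows are independent. In each row, put $s_0=0$, draw $x_i$ with density

$$1+b(t_{i-1},s_{i-1})\,\zeta_i(x)$$

with respect to $\mu$, and put $s_i=s_{i-1}+\zeta_i(x_i)$. This is a probability density, since $\zeta_i$ has mean zero and $|b\zeta_i|=O(\ell^{-5})$.

Call a positive function $u$ *tame* if $|u^{(r)}|=O(D^r)u$ for $r\le4$. Products, quotients, translates and Gaussian averages of tame functions are tame. Since $g$, $1-g$ and $g'$ are tame, so are $h$, $|b|$ and $b^2$ at each time. We claim that for tame $u$,

$$\mathbb Eu(s_i)=(1+O(1/\ell))\,\langle u\rangle_{t_i}. \tag{5}$$

For $t\le t_i$ put

$$V(t,s)=\mathbb E\big[h(t_i,s+W_{t_i-t})\,u(s+W_{t_i-t})\big]\big/h(t,s).$$

Both numerator and denominator solve the backward heat equation. Thus $V_t+bV_s+\frac12V_{ss}=0$, and $|\partial_t^j\partial_s^rV|=O(D^{2j+r})V$ for $2j+r\le4$. A step of length $\tau$ has an increment of size $O(\sqrt\tau)$, with conditional mean $b\tau$ and second moment $\tau+O(D\tau^{3/2})$. By Taylor's formula, it multiplies the expectation of $V$ by $1+O(D^3\tau^{3/2})=1+O(\tau/\ell)$. Multiplying over the steps proves (5).

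Fix a position $i$, and let $b_j$ be the value of $b(t_{i-1},s_{i-1})$ in row $j$. Applying (5) to $b^2$ and to $|b|$ gives

$$\tau_i\sum_j\mathbb Eb_j^2\le(2\kappa+o(1))\ell,\qquad \mathbb E|b_j|=O(|\partial_sh(0,0)|)=O(\lambda Dp)\le n^{-1+o(1)}. \tag{6}$$

Furthermore,

$$\Pr(s_k\ge\theta)\le 2p/n\ \text{ in a negative row},\qquad \Pr(s_k\ge\theta)=(1+o(1))\lambda p\ \text{ in a positive row}. \tag{7}$$

For the first bound use $u(s)=e^{D(s-\theta)}$, for which $h^-(1,\cdot)u=e^{-\ell}g$. For the second use (2), (5) and

$$g(s-4/\ell)-n^{-3}\le\mathbf 1[s\ge\theta]\le(1+1/n)g(s).$$

Given the first $i-1$ columns of a block, call a column $x=(x_j)_j$ *excessive* if some partial product $\prod_{j\le r}(1+b_j\zeta_i(x_j))$ exceeds $e^{\kappa'\ell}$. In an ideal block the logarithms of the factors are independent and uniformly $o(1)$. The $j$th has mean between $0$ and $(\frac12+o(1))\tau_i\mathbb Eb_j^2$, and variance $O(\tau_i\mathbb Eb_j^2)$. By (6) and the maximal form of Bernstein's inequality, an ideal block contains an excessive column with probability $n^{-\Omega(1)}$.

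Let $L(x)$ be the first partial product exceeding $e^{\kappa'\ell}$, or the full product if there is none. Then $L=O(n^{\kappa'})$. By optional stopping, $L$ is a probability density with respect to $\mu^{N+U}$.

*One round of the algorithm.* Put $K=\lfloor n/\ell^{20}\rfloor$ and $\eta=\ell^{-17}$, and open $K$ empty blocks. For $i=1,\dots,k$ perform the following stage.

1. Let the set $\mathcal W$ of *waiting* blocks consist of all blocks not yet discarded.
2. Read $\lceil(1+2\eta)K\rceil$ fresh columns, one at a time. Skip a column $x$ if $|\mathcal W|<\eta K$, or if it *overflows*, meaning that $\sum_{\beta\in\mathcal W}L_\beta(x)>(1+\eta)|\mathcal W|$.
3. Otherwise append $x$ to block $\beta\in\mathcal W$ with probability $L_\beta(x)/((1+\eta)|\mathcal W|)$, and skip it with the remaining probability. The receiving block stops waiting. Discard it if $x$ is excessive for it.
4. After the last column, discard the blocks still waiting.

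After stage $k$, discard every block that fires on a negative row.

*Analysis of the round.* Consider the following ideal process. It draws $K$ independent ideal blocks in advance. At each step with $|\mathcal W|\ge\eta K$, with probability $1/(1+\eta)$ it picks a uniformly random waiting block and reveals the next column of that block. It discards blocks by the same rules as the algorithm. In an excessive column we redraw from $\mu$ the entries after the stopping row. This affects no surviving block, and it gives the revealed column density $L_\beta$.

Both processes produce a pair $(\beta,x)$ with the same density, except that the algorithm never accepts an overflowing column. They can therefore be coupled to agree until the ideal process reveals an overflowing column. We show that this is unlikely.

Condition on the past choices of blocks and on which blocks have been discarded. The waiting blocks are then independent. Each has the ideal law conditioned on having no excessive column so far, an event of probability $1-n^{-\Omega(1)}$.

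For a fixed column $x$ and an unconditioned ideal block, the products

$$\prod_{j\le r}\frac{1+b_j\zeta_i(x_j)}{1+(\mathbb Eb_j)\zeta_i(x_j)}$$

form a martingale in $r$. Optional stopping gives

$$\mathbb EL(x)\le\exp\Big(\max_r\sum_{j\le r}(\mathbb Eb_j)\,\zeta_i(x_j)\Big).$$

Let $x\sim\mu^{N+U}$ be independent of the blocks. By (6) and Hoeffding's inequality, the maximum is at most $n^{-1/3}$ except with probability $\exp(-n^{\Omega(1)})$. For such $x$, the values $L_\beta(x)$ of the waiting blocks are independent, have means at most $1+\eta/2$, and are $O(n^{\kappa'})$. There are $n^{1-o(1)}$ of them, so Bernstein's inequality bounds the overflow probability by $\exp(-n^{\Omega(1)})$. The column actually revealed has conditional density $O(n)$, so a bound of the same form holds for it. It thus suffices to analyze the ideal process.

The following statements hold with probability $1-n^{-\Omega(1)}$.

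- Every stage ends with fewer than $\eta K$ waiting blocks, by a binomial tail bound. Step 4 therefore discards at most $k\eta K=o(K)$ blocks in total.
- Only $o(K)$ blocks have an excessive column or fire on a negative row, by (7) and Markov's inequality.
- Each ideal block fires on at most $2\ell^{16}$ positive rows, and together they fire on $(1+o(1))K\ell^{16}$ positive rows. This follows from (7) and Chernoff bounds, since $U\lambda p=\ell^{16}$ and $K\lambda p\le1/\ell$.

Hence the surviving blocks cover $(1+o(1))K\ell^{16}$ new rows. There are $O(\ell^5)$ rounds, so with high probability this happens in all of them.

*Counting the inputs.* Each newly covered row decreases $\Psi=\ln\binom{N+U}{U}$ by at least $\ln\lambda$. By (4), the round reads at most $(1+o(1))K\ell^{15}\ln\lambda/\kappa=o(n)$ columns. Thus $\Psi$ falls by at least $(\kappa-o(1))\ell$ per column. Initially $\Psi=(\alpha H(q)+o(1))n\ell$, so all rounds together read at most $(\alpha H(q)/\kappa+o(1))n$ columns. A constant fraction of the inputs remains unused.

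Once $U<n/\ell^3$, give each uncovered row $z$ its own $\ell^2$ fresh inputs and the gate

$$\sum_i(z_i-\bar x)(x_i-\bar x)\ge\sigma^2\ell^2/2 .$$

By Hoeffding's inequality, except with probability $e^{-\Omega(\ell^2)}$, every such gate has a positive threshold in terms of the $x_i$, accepts its row, and rejects all negative rows. This takes at most $n/\ell$ inputs and completes a consistent neuron.

Finally, $a$, $b$ and $J$ are obtained from one- and two-dimensional Gaussian integrals at arguments of polylogarithmic size. Riemann sums give relative error $1/n$ in polynomial time. Using the computed values in both processes changes none of the estimates. □

## 3 Training Sets Above the Threshold Cannot Be Loaded

Number the inputs by nondecreasing delay, and list the $2n$ beginnings and ends of pulses chronologically. Break ties so that both the beginnings and the ends follow the numbering. Let $A_t$ be the set of inputs active after the first $t$ events. Then

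$$f(x)=\bigvee_{t\in T}[S_t(x)\ge1],\qquad S_t(x)=\sum_{i\in A_t}w_ix_i, \tag{8}$$

where $T\subseteq\{1,\dots,2n\}$ indexes the sets that are active at an actual time instant. The numbering, the order of events and $T$ form a *schedule*. There are at most $n!\,16^n$ schedules.

The delays thus account for $n\log n+O(n)$ bits. The difficulty is that the weights can contribute another $\Theta(n\log n)$ bits on suitable inputs, as Section 4 shows. We prove that on random inputs they contribute only $o(n\log n)$. The idea is that a coarse description of the weights usually narrows the firing time down to $n^{o(1)}$ candidates.

Besides standard tail bounds, we use four facts.

- **(F1)** Any $M\ge d$ affine functions on $\mathbb R^d$ have at most $O(M/d)^d$ sign patterns.
- **(F2)** Under any distribution, a class of VC-dimension $d\ge1$ has an $\varepsilon$-cover of size $(2/\varepsilon)^{O(d)}$, where distance is the probability of disagreement [5].
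- **(F3)** Under a product measure, an increasing and a decreasing event are nonpositively correlated [4].
- **(F4)** A union of $r\ge2$ halfspaces on $\{0,1\}^J$ has average sensitivity $O(\sqrt{J\log r})$ [7].

The random groupings below follow Peres [11], and the separation of large and small weights follows Servedio [14].

**Lemma 2.** *There is $\eta=o(1)$ such that, for every schedule, the functions (8) have an $\eta$-cover under $\mu^n$ of size $2^{O(n\sqrt\ell\log^2\ell)}$.*

*Proof.* Put $B=\ell^7$ and $K=\ell^4$. Divide the events into $O(n/B)$ *epochs* of at most $B$ consecutive events. For an epoch $e$, let $I_e$ be the set of inputs having an event in $e$. Let $C_e$ be the set of inputs whose pulse begins before $e$ and ends after it. For $t$ in $e$ write $S_t=Z_e+Y_t$, where $Z_e$ is the sum over $C_e$ and $Y_t$ is the sum over $A_t\cap I_e$.

Fix the weights, and break ties between their magnitudes by index. Let $v_e$ be the Euclidean norm of the weights in $C_e$ after the $K$ largest in magnitude are removed. Put

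$$\gamma_e=v_e/\ell^2,\qquad \rho_e(z)=\Pr(\exists\, t\in T\cap e:\ z+Y_t\ge1),\qquad R=\sum_e\rho_e(Z_e+\gamma_e).$$

*Step 1: a silent neuron rarely has many chances to fire.* We prove

$$\Pr(f=0,\ R>B^5)=o(1). \tag{9}$$

Let $x,x'$ be independent inputs. Let $G_1,\dots,G_J$ be disjoint sets of coordinates chosen independently of them, and let $x^j$ be $x$ with the coordinates in $G_j$ taken from $x'$. Exchanging $x$ and $x'$ on any of these sets preserves their joint law. Applying (F4) to the $J$ exchange bits gives

$$\mathbb E\,|\{j:F(x^j)\ne F(x)\}|=O(\sqrt{J\ell}) \tag{10}$$

for every union $F$ of at most $2n$ halfspaces.

Let $f'$ be (8) with $S_t$ replaced by $S_t+\gamma_e$ for $t$ in $e$. First take $J=\ell^2$ and put each coordinate into a uniformly random group.

Suppose $v_e>0$. Cap the $K$ largest magnitudes in $C_e$ at the next largest one, and apply a Chernoff bound to the squared magnitudes. Except with probability $Je^{-K/(8J)}$, every group receives squared weight at least $v_e^2/(2J)$ from $C_e$. Given such groups and $t$ in $e$, the differences $S_t(x^j)-S_t(x)$ are independent and symmetric. Their variances are $\Omega(v_e^2/\ell^2)$, and their fourth moments are at most a constant times their squared variances. By the Paley–Zygmund inequality, each exceeds $\gamma_e$ with probability $\Omega(1)$.

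Consequently, except with probability $e^{-\Omega(\ell^2)}$, every such $t$ has $\Omega(J)$ groups that raise $S_t$ by at least $\gamma_e$. If also $f(x)=0$ and $f'(x)=1$, then $f(x^j)=1$ for $\Omega(J)$ groups. By (10),

$$\Pr(f=0,\ f'=1)=O(\ell^{-1/2}). \tag{11}$$

Next, each input lies in at most two sets $I_e$. We can therefore color the epochs with $B+1$ colors so that epochs of one color have disjoint sets $I_e$. Fix a color and take $J=6B^3$. For each epoch $e$ of this color, put all of $I_e$ into a uniformly random group $j(e)$.

Call $e$ *good* if $Z_e(x)+\gamma_e+Y_t(x')\ge1$ for some $t\in T\cap e$. Call $j$ *favorable* for $e$ if $Z_e(x^j)\ge Z_e(x)$. The favorable indices do not depend on $j(e)$. By symmetry and independence there are at least $J/3$ of them, except with probability $e^{-\Omega(J)}$.

Let $\mathcal B$ be the event that $f'(x)=0$ and at least $J/6$ epochs of this color are good. On $\mathcal B$, select the first $J/6$ good epochs. For a selected $e$, condition on $x,x'$ and on the groups of all other epochs. If $e$ has at least $J/3$ favorable indices, then with probability at least $1/6$ the index $j(e)$ is favorable and is used by no other selected epoch. In that case $f'(x^{j(e)})=1$. Hence (10) gives

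$$\tfrac J{36}\Pr(\mathcal B)-ne^{-\Omega(J)}\le O(\sqrt{J\ell}).$$

Given $x$, the epochs of one color are good independently, with probabilities $\rho_e(Z_e+\gamma_e)$. If $R>B^5$, these probabilities sum to more than $J$ for some color. At least $J/6$ epochs of that color are then good with probability at least $1/2$. Therefore

$$\Pr(f'=0,\ R>B^5)=O(B\sqrt{\ell/J})=o(1).$$

Together with (11), this proves (9).

*Step 2: describing the sums $Z_e$.* We show that $O(n\log\ell)$ bits specify functions $r_e$ such that, with probability $1-o(1)$,

$$\rho_e(Z_e)\le r_e\le2\rho_e(Z_e+\gamma_e)+1/n\qquad\text{for all }e. \tag{12}$$

Group the inputs into *chunks* according to the epochs in which their pulses begin and end. Both epochs are nondecreasing in the input number, so there are $O(n/B)$ chunks. Each has at most $B$ inputs, and each $C_e$ is a union of chunks.

In a chunk $c$, keep the $K$ weights of largest magnitude. Round the others to multiples of $\omega_c/B$, where $\omega_c$ is the largest of their magnitudes. Record which weights are kept, and the integer multipliers of the others. This takes $O(n\log B)$ bits.

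Let $\tilde Z_e$ be the sum with the rounded weights, shifted to have the same mean as $Z_e$. Its weight errors have squared norm at most $\sum_{c\subseteq C_e}\omega_c^2/B\le v_e^2/B$. By Hoeffding's inequality, $|\tilde Z_e-Z_e|\le\gamma_e/2$ for all $e$, except with probability $e^{-\Omega(\ell^3)}$. Thus (12) holds if $r_e$ is the least number $2^{-j}$, $0\le j\le2\ell$, that is at least $\rho_e(\tilde Z_e+\gamma_e/2)$.

This number is determined by comparing $\tilde Z_e$ with $O(\ell)$ thresholds. Given the recorded data, the comparisons are linear inequalities in the kept weights, the numbers $\omega_c$, and the thresholds, which absorb the shifts. There are $O(n/\ell^3)$ such parameters. Viewed as functions of $(x,e,j)$, the comparisons therefore form a class of VC-dimension $O(n/\ell^3)$. Apply (F2) with $\varepsilon=n^{-2}$ and with $(e,j)$ uniform. A further $o(n)$ bits then specify all the comparisons, with total error probability at most $1/n$.

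*Step 3: describing the sums $Y_t$.* Generate each $x_i$ from a uniform variable on $(0,1)$ through the quantile function of $\mu$. We allow our approximating functions to depend on these variables. Record the signs of the weights and reflect the uniform variables where necessary, so that $w_ix_i=|w_i|\psi_i(u_i)$ with known nonincreasing functions $\psi_i$.

We construct functions $\pi_t(u)$ that depend only on the coordinates in $I_e$, are nondecreasing in each of them, and satisfy

$$\pi_t(u)\le\Pr_{u'}\big(Y_t(u')\ge Y_t(u)\big),\qquad \Pr(\pi_t\le z)\le\Lambda z+n^{-2}\quad(z\ge0), \tag{13}$$

where $\Lambda=2^{O(\sqrt\ell\log\ell)}$.

Put $Q=2^{\lceil\sqrt\ell\rceil}$, $A=A_t\cap I_e$, $a_i=\lfloor Qu_i\rfloor$ and $E=\{i\in A:a_i=0\}$. For $1\le a<Q$ define the *deficit*

$$\delta_i(a)=|w_i|\big(\psi_i(1/Q)-\psi_i(a/Q)\big)\ge0 .$$

Let $i^*$ be the first index in $A\setminus E$ with the largest deficit $\delta_i(a_i)$, and call this deficit $\delta^*$. The *type* of $u$ consists of

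$$E,\qquad\big(\lfloor\log(1/u_i)\rfloor\big)_{i\in E},\qquad i^*,\qquad a_{i^*},\qquad\sum_{i\in A\setminus E}\lfloor B\delta_i(a_i)/\delta^*\rfloor .$$

The last entry is 0 if $\delta^*=0$, and the last three entries are omitted if $E=A$.

For all $t$ in $e$, the partition into types is determined by the signs of the expressions $B\delta_i(a)-j\delta_{i'}(a')$ with $i,i'\in I_e$ and $0\le j\le B$. These are linear in the $|w_i|$. By (F1), recording their signs takes $O(B\log(BQ))$ bits per epoch, and $O(n\sqrt\ell)$ bits in total.

The type of $u$ is a product of dyadic intervals, of lengths at most $u_i$ for $i\in E$, with a union of grid cells indexed by vectors $a''$ on $A\setminus E$. Each such $a''$ has total deficit at most that of $a$ plus $\delta^*$. Resetting its coordinate $i^*$ to 1 gives a vector $a'$ with total deficit at most that of $a$. This map is injective, because the type fixes $i^*$ and $a_{i^*}$.

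If $u'_i\le u_i$ on $E$ and $(a'_i-1)/Q<u'_i<a'_i/Q$ on $A\setminus E$, then $Y_t(u')\ge Y_t(u)$. Comparing volumes shows that the type of $u$ has probability at most $\Pr_{u'}(Y_t(u')\ge Y_t(u))$.

Define $\pi_t(u)$ as the supremum of the probabilities of the types of all points $u''\le u$. It is nondecreasing, and it satisfies the first bound in (13) because $Y_t$ is nonincreasing. Except with probability $n^{-2}$, we have $|E|\le4\sqrt\ell$ and $u_i\ge n^{-3}$ on $A$. Such points have at most $\Lambda=(B\ell)^{O(\sqrt\ell)}$ types. Since $\pi_t(u)$ is at least the probability of the type of $u$, the second bound follows.

*Step 4: the list of candidate times.* Steps 2 and 3 specify, with $O(n\sqrt\ell)$ bits, the list

$$\mathcal L=\{t\in T:\ \pi_t\le r_e\text{ for the epoch $e$ of }t\}.$$

Suppose (12) holds. If $S_t\ge1$, then $\pi_t\le\rho_e(Z_e)\le r_e$, so $\mathcal L$ contains every firing time. Moreover, $\mathcal L$ is contained in

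$$\mathcal L'=\{t\in T:\ \pi_t\le2\rho_e(Z_e+\gamma_e)+1/n\}.$$

Condition on the coordinates outside $I_e$, which fixes $Z_e$. The event $t\in\mathcal L'$ is then decreasing in $u$, while the event $R\le B^5$ is increasing. By (F3) and (13), summation over $t$ gives

$$\mathbb E\big[|\mathcal L'|\cdot\mathbf 1[R\le B^5]\big]=O(\Lambda B^6).$$

By Markov's inequality, (9) and (12), we obtain $\Pr(f=0,\ |\mathcal L|>\Lambda B^7)=o(1)$. Hence $f$ is within distance $o(1)$ of

$$f^*=\big[|\mathcal L|>\Lambda B^7\big]\ \vee\ \bigvee_{t\in\mathcal L}[S_t\ge1],$$

uniformly in the schedule and the weights.

Now fix the description of $\mathcal L$ and let the weights in $S_t$ vary. By (F1), the functions $f^*$ produce at most $O(M\Lambda B^7/n)^n$ dichotomies of $M\ge n$ points. Their VC-dimension is therefore $O(n\sqrt\ell\log\ell)$, and (F2) supplies a $(1/\ell)$-cover of size $2^{O(n\sqrt\ell\log^2\ell)}$.

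Take the union of these covers over all descriptions of $\mathcal L$. At the cost of doubling the radius, we may replace its members by functions of the form (8). □

**Theorem 3.** *If $\alpha H(q)>1$, then with high probability the RCPN instance has no solution, even with arbitrary real weights and delays.*

*Proof.* By Lemma 2 and the count of schedules, all neuron functions have an $\eta$-cover consisting of $2^{(1+o(1))n\log n}$ neuron functions. We may assume $1/\ell\le\eta=o(1)$. Put $\delta=(\log(1/\eta))^{-1/2}$.

We claim that with high probability no two neuron functions at distance at most $\eta$ disagree on more than $\delta m$ training inputs. Draw $\lfloor m/\eta\rfloor$ additional inputs. If such a pair exists, then with probability at least $1/2$ it disagrees on at most $2m$ additional inputs, and hence on at most $3m$ inputs altogether.

By (F1), there are $2^{O(n\log n)}$ disagreement sets on the enlarged sample. Permute this sample at random. A fixed set of size at most $3m$ occupies more than $\delta m$ of the first $m$ positions with probability at most $2^m(3\eta)^{\delta m}=2^{-\omega(n\log n)}$. A union bound proves the claim.

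With high probability, therefore, the neuron realizes at most

$$2^{(1+o(1))n\log n}\,2^{H(\delta)m}=2^{(1+o(1))n\log n}$$

dichotomies of the training inputs. The labels are independent of these inputs. Outside a set of total probability $o(1)$, each label vector has probability at most $2^{-(\alpha H(q)-o(1))n\log n}$. The label vector is thus realized with probability $o(1)$. □

**Corollary 4.** *For every $\mu$ of positive variance, both solvability of the RCPN and its solvability in randomized polynomial time have a sharp threshold at $n\log n/H(q)$ examples. In particular, a spiking neuron stores $(1+o(1))n\log n$ uniformly random binary examples with uniformly random labels.*

## 4 The VC-Dimension of a Perceptron with Delays

The VC-dimension of $\mathcal N$ has been known up to a constant factor [9, 15], as has that of unions of halfspaces [3]. We now show that specially chosen analog inputs allow half as much storage again as random ones. Hence Theorem 3 cannot be obtained from a distribution-free count of dichotomies.

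The upper bound adapts a vertex-counting argument for arrangements of polytopes [1]. The lower bound stores labels in the assignment of inputs to blocks, as in [9]. It simultaneously stores further labels in the weights, using the squared polynomials that define faces of cyclic polytopes.

**Theorem 5.** *The VC-dimension of $\mathcal N$ on $[-1,1]^n$ is $\frac32n\log n+O(n\log\log n)$.*

*Proof.* For the upper bound, fix a schedule and $m\ge n$ inputs. The weight vectors for which the neuron is silent on input $j$ form an open convex polyhedron $P_j\subseteq\mathbb R^n$, defined by at most $2n$ inequalities.

Choose one weight vector for each dichotomy, and scale it up slightly so that it lies on no bounding hyperplane. Enclose these vectors in a simplex $P_0$. Perturb all the hyperplanes into general position without crossing a chosen vector.

For each dichotomy, consider the nonempty open region of $P_0$ that realizes it. Let $v$ be an extreme point of the convex hull of its closure. At most $n$ polyhedra $P_j$ have $v$ on their boundary, and $v$ is a vertex of the closed intersection of these polyhedra with $P_0$. Otherwise the relevant hyperplanes through $v$ would share a line along which the region is locally invariant, contradicting extremality.

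The point $v$ determines the dichotomy except for these at most $n$ labels. By the Upper Bound Theorem [10], an $n$-dimensional polytope with at most $3n^2$ facets has at most $2\binom{3n^2}{\lfloor n/2\rfloor}=O(n)^{n/2}$ vertices. The number of dichotomies over all schedules is thus at most

$$1+n!\,16^n\cdot 2^n\,(em/n)^n\cdot O(n)^{n/2}=O(m\sqrt n)^n .$$

If this is at least $2^m$, then $m\le\frac32n\log n+O(n\log\log n)$.

For the lower bound, put

$$K=\lfloor n/(2\ell+2)\rfloor,\qquad K'=\lfloor(1-1/\ell)K\rfloor,\qquad r=\lfloor\log(K/\ell^3)\rfloor .$$

There are maps $h_1,\dots,h_{K'}:\{1,\dots,K\}\to\{0,1\}^r$ with the following property: for any strings $y_1,\dots,y_{K'}$, some permutation $\pi$ of $\{1,\dots,K\}$ satisfies $h_i(\pi(i))=y_i$ for all $i\le K'$.

To see this, choose the maps at random. If Hall's condition fails, then for some $s\ge1$ there are $s$ maps, each of which omits a value outside a common set of $s-1$ arguments. At least $K/\ell$ arguments lie outside that set. The probability of failure is therefore at most $\sum_{s\ge1}(K^22^re^{-\ell^2})^s<1$.

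The neuron has $K$ *anchor* inputs $\beta=1,\dots,K$, and inputs $(d,i)$ for $0\le d\le2\ell$ and $1\le i\le K$. Put $z_{ci}=cK+i$ for $1\le c\le\ell$, and $C=(n+1)^{2\ell}$. For $i\le K'$ and $j\le r$ define two kinds of points.

- In $X_{dij}$, input $(d,i)$ is 1, anchor $\beta$ is $-C(1-h_i(\beta)_j)$, and all other inputs are 0.
- In $X'_{cij}$, every input $(d,\cdot)$ is $-(-z_{ci})^d$, and anchor $\beta$ is $h_i(\beta)_j$.

Given any labeling of these points, choose permutations $\pi_d$ and $\pi'_c$ such that $h_i(\pi_d(i))_j$ is the label of $X_{dij}$ and $h_i(\pi'_c(i))_j$ is the label of $X'_{cij}$. Write

$$p_\beta(z)=\prod_{(c,i):\ \pi'_c(i)=\beta}(z-z_{ci})^2=\sum_{d=0}^{2\ell}a_{\beta d}(-z)^d .$$

The coefficients satisfy $1\le a_{\beta d}\le C$. Give anchor $\beta$ delay $\beta$ and weight 1. Give input $(d,i)$ delay $\beta=\pi_d(i)$ and weight $a_{\beta d}$. On $X_{dij}$ and $X'_{cij}$, the weighted sum in block $\beta$ is, respectively,

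$$a_{\beta d}\,\mathbf 1[\pi_d(i)=\beta]-C(1-h_i(\beta)_j)\qquad\text{and}\qquad h_i(\beta)_j-p_\beta(z_{ci}).$$

The first reaches 1 exactly when $\beta=\pi_d(i)$ and $h_i(\beta)_j=1$. The second reaches 1 exactly when $\beta=\pi'_c(i)$ and $h_i(\beta)_j=1$. Hence the labeling is realized.

A common rescaling of the points, compensated in the weights, moves them into $[-1,1]^n$. Their number is $(3\ell+1)K'r=\frac32n\log n-O(n\log\log n)$. □

## 5 Conclusion

On random data, a perceptron with programmable delays stores $(1+o(1))\log n$ bits per synapse. Integer delays suffice, and a polynomial-time algorithm attains the full capacity. The worst-case hardness of training therefore causes no first-order gap between what can be stored and what can be stored efficiently. On specially chosen analog inputs, the capacity rises to $(\frac32+o(1))\log n$ bits per synapse.

These results are asymptotic, and the polylogarithmic parameters of the algorithm are far from practical. The second-order term of the threshold remains open, as does the leading constant of the VC-dimension for binary inputs.
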